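\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,float,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\begin{document}
\title{Oracle-Efficient Differentially Private Online Non-Convex Learning with Near-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning with non-convex losses when the decisions must be differentially private and optimization is delegated to an offline oracle. We first give an objective perturbation rule that privately selects an action while its advantage is still growing. From this rule we build an oracle-efficient learner whose price for privacy is additive. For Lipschitz losses in $d$ dimensions and an oblivious adversary, its regret over $T$ rounds is $\tO(\sqrt{dT}+d^{3/2}/\epsilon)$ under approximate privacy and $\tO(\sqrt{dT}+d^{2}/\epsilon)$ under pure privacy. We prove that both rates are minimax optimal up to logarithmic factors. Our oracle must accept perturbations that are linear in binary features of the action. We show that perturbations linear in the action itself, which suffice without privacy, force regret $\Omega(\sqrt{T/\epsilon})$ on every query-efficient private learner.
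\end{abstract}

\section{Introduction}

Many learning systems act while their data are still arriving. A clinic may revise a screening rule after each patient, and a platform may revise its prices after each customer. The rules are public, so each revision can leak information about the people who came before. Differential privacy limits this leakage, and one would like to know how much regret it costs. The losses in such examples are rarely convex, which raises a computational question as well: the learner cannot enumerate its actions, but it may have a solver for the offline problem.

Without privacy, both questions are well understood. For Lipschitz losses in $d$ dimensions, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{dT})$. Moreover, an oracle that minimizes the past losses plus a random linear term gives regret $\mathrm{poly}(d)\sqrt T$ \cite{AGH,SN}. With privacy, neither question has been settled. For $K$ experts, lazy algorithms add a term of order $T^{1/3}\log K/\epsilon^{2/3}$ to the regret \cite{AKLT}, whereas offline selection gives a lower bound of only $\log K/\epsilon$.

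The closest work to ours is \cite{Few}, which removes the polynomial dependence on $T$ from the privacy term. For Lipschitz losses it obtains regret $\tO(d^2\sqrt T+d^5/\epsilon)$ under pure privacy, in time $T^{\mathcal O(d)}$. It leaves open the correct logarithmic factors for experts. These factors matter, because $\log K$ becomes the dimension when the experts form a net of the action set. To our knowledge, it was also unknown whether an oracle-efficient learner can have a privacy term of this kind for general losses.

The difficulty is that a private learner can afford to name only a few actions. Naming an action that has done well is of no use if the action stops doing well at that moment. We show that objective perturbation, stopped when the perturbed optimum first crosses a threshold, avoids this problem. The same translation of the noise that proves privacy also proves that, with constant probability, the selected action goes on to gain a further fixed amount.

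In short, we aim to determine the minimax regret of private online non-convex learning, to attain it with few oracle calls, and to understand what the oracle must be able to do.

\subsection{Contributions and Organization}
\begin{itemize}
\item In Section \ref{sec:select}, we give the private selection rule. It applies to any action set with $m$ binary features at minimum Hamming distance $\Delta$, and its cost is governed by $H=m^2/\Delta$.
\item In Section \ref{sec:solve}, we obtain regret $\tO(\sqrt{HT}+H^{3/2}/\epsilon)$ under approximate privacy and $\tO(\sqrt{HT}+H^2/\epsilon)$ under pure privacy, for arbitrary bounded losses. The learner makes $\tO(H)$ oracle calls per round.
\item For $K$ experts one can take $H=\mathcal O(\log K)$. We prove that the terms $\log^{3/2}K/\epsilon$ and $\log^2K/\epsilon$ are necessary. This determines the minimax regret for Lipschitz losses up to logarithmic factors (Section \ref{sec:lip}).
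\item Finally, we show that the linear perturbation oracle of \cite{AGH,SN} cannot give an additive price of privacy. Every query-efficient private learner that uses it has regret $\Omega(\sqrt{T/\epsilon})$.
\end{itemize}

Section \ref{sec:problem} defines the online problem and reduces it to the choice of a few actions and switching times. All proofs are in Section \ref{sec:proofs}. The notation $\tO$ and $\tilde\Theta$ hides polynomials in $\log T$, $\log H$, $\log d$ and, when $\delta>0$, $\log(1/\delta)$. It does not hide powers of $\log K$.

\subsection{Related Work}

\textbf{Private Online Learning:} Tree aggregation \cite{DNPR,CSS} gives an additive price of privacy that is polynomial in the number of experts \cite{AS}. We use that method on a small pool of actions. Bounds logarithmic in $K$ against oblivious adversaries appear in \cite{AFKTa,AKLT,Few}. The idea of following only a few experts is central to \cite{Few}, and pools that are improved in stages appear in work on memory-bounded learning \cite{PZ}. When some expert has zero loss, \cite{AFKTb} combines the sparse vector technique with the exponential mechanism to obtain regret of roughly $\log^{3/2}K/\epsilon$, or $\log^2K/\epsilon$ under pure privacy. We obtain the same exponents without that assumption. Our lower bound for experts uses the Beta-prior fingerprinting argument of \cite{SU}. Forcing many selections from the same data was used for continual release in \cite{JRSS}. Here the selections must be forced through regret against one fixed action.

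\textbf{Objective Perturbation and Optimization Oracles:} Objective perturbation is due to \cite{CMS} in private learning, and it parallels the perturbed leader in online learning \cite{KV}. An oracle that accepts no perturbation is too weak for efficient online learning \cite{HK}. Perturbations through features are used in \cite{SKS,DHL}, and linear ones in \cite{AGH,SN}. The private oracle-efficient algorithms of \cite{NRW,NRVW,BBDSW} are offline. Our privacy proof combines the noise translation of \cite{NRW,NRVW} with the standard analysis of the sparse vector technique \cite{DR}.

\section{Privately Selecting an Action That Keeps Gaining}
\label{sec:select}
This section develops the one step of our learner that searches over all actions. We begin with the privacy notion.

\subsection{Differential Privacy}
\begin{definition}[\cite{DR}]
Two sequences of loss functions are neighbors if they differ in one round. An algorithm $\mathbb A$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $S,S'$ and all events $V$,
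\[
\P[\mathbb A(S)\in V]\le e^{\epsilon}\,\P[\mathbb A(S')\in V]+\delta .
\]
The output of an online learner is its entire sequence of actions. When $\delta=0$, we say $\epsilon$-private.
\end{definition}

Throughout, $0<\epsilon\le1$, $0\le\delta\le1/2$ and $T\ge2$. By basic and advanced composition \cite{DR}, the adaptive composition of $N$ algorithms that are each $\epsilon_0$-private is $(\epsilon,\delta)$-differentially private for
\begin{equation}\label{eq:comp}
\epsilon_0=\frac{\epsilon}{N}\quad(\delta=0),\qquad
\epsilon_0=\frac{\epsilon}{\sqrt{8N\ln(1/\delta)}}\quad(\delta>0).
\end{equation}
We write $\Lap(s)$ for the distribution with density $e^{-|x|/s}/(2s)$.

\subsection{The Selection Rule}
We consider the following problem.
\begin{itemize}
\item There is a finite action set $\W$ with a public feature map $\varphi:\W\to\{-1,1\}^m$. Features of distinct actions differ in at least $\Delta$ coordinates, where $1\le\Delta\le m$. We put $H=m^2/\Delta$.
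\item Functions $R_0,\dots,R_T:\W\to\mathbb R$ arrive one at a time. One should think of $R_t(w)$ as the advantage of $w$ over a benchmark after $t$ rounds.
\item We want to announce an action $\hat w$ at some time $\tau$, and later an exit time $\tau'$, such that $R_{\tau'}(\hat w)-R_\tau(\hat w)$ is large. We call $(\tau,\hat w,\tau')$ a \emph{proposal}.
\end{itemize}
Let $\kappa=\ln(40(T+1))$. A time that never occurs is recorded as $\infty$. If $\tau=\infty$, no action is announced.

\begin{algorithm}[H]\caption{Selection at Scale $a\ge8$}\label{alg:select}
\begin{enumerate}
\item Independently draw $b_0,\dots,b_m\sim\Lap(am/\Delta)$ and $\nu_t,\nu'_t\sim\Lap(a/(16\kappa))$ for $0\le t\le T$. Define $\theta=41aH$ and
\[
\xi(w)=b_0+\sum_{i=1}^m b_i\varphi_i(w),\qquad S_t(w)=R_t(w)+\xi(w)+\nu_t .
\]
\item At the first time $\tau\ge0$ with $\max_wS_\tau(w)\ge\theta$, announce $\hat w=\arg\max_w S_\tau(w)$.
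\item Announce the first time $\tau'>\tau$ with $R_{\tau'}(\hat w)-R_\tau(\hat w)+\nu'_{\tau'}\ge a/2+\nu'_0$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:priv}
If two inputs satisfy $|R_t(w)-R'_t(w)|\le2$ for all $t$ and $w$, then the probabilities of any output of Algorithm \ref{alg:select} differ by a factor of at most $e^{300\kappa/a}$.
\end{proposition}

The usual guarantee for private selection concerns the past performance of the selected action. The next result concerns its future.

\begin{theorem}\label{thm:gain}
Suppose that $R_0\equiv0$, that $|R_t(w)-R_{t-1}(w)|\le1$ for all $t$ and $w$, and that $\max_wR_T(w)\ge83aH$. Then, with probability at least $1/5$, Algorithm \ref{alg:select} gives $\tau'\le T$ and
\[
R_{\tau'}(\hat w)-R_\tau(\hat w)\ge a/3 .
\]
\hfill$\blacksquare$
\end{theorem}

Thus one proposal recovers an $\Omega(1/H)$ fraction of the regret against the benchmark. In the next section, we define a benchmark for which these gains add up.

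\section{Online Learning Problem}
\label{sec:problem}
The online problem has the following components.
\begin{itemize}
\item An oblivious adversary fixes arbitrary losses $\ell_1,\dots,\ell_T:\W\to[0,1]$. We write $L_t=\sum_{s\le t}\ell_s$.
\item In round $t$ the learner plays $w_t\in\W$. Afterwards it can evaluate $\ell_t$.
\item After round $t$, the learner can send any $b\in\mathbb R^m$ to an oracle, which returns a point of
\begin{equation}\label{eq:oracle}
\arg\min_{w\in\W}\ L_t(w)-\langle b,\varphi(w)\rangle .
\end{equation}
\end{itemize}

\subsection{Learner's Objective}
Subject to privacy, the learner wants to minimize
\[
\mathrm{Reg}=\E\sum_{t=1}^T\ell_t(w_t)-\min_{w}L_T(w).
\]
We split this objective into two parts. Fix a default action $\hat w_0$ with $\tau_0=0$, and proposals $(\tau_i,\hat w_i,\tau'_i)$ for $1\le i\le n$.

\begin{definition}
A sequence of actions $u_1,\dots,u_t$ is $j$-admissible if every $u_s$ lies in $\{\hat w_i:0\le i\le j,\ \tau_i<s\}$, and $u_{s+1}\ne u_s$ occurs only for $s\in\{\tau_i,\tau'_i:1\le i\le j\}$. The benchmark $B^j_t$ is the smallest total loss of a $j$-admissible sequence of length $t$.
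\end{definition}

The announced times cut the rounds into segments. Within a segment, the pool of available actions is fixed. Hence $B^j_t$ is the sum, over segments, of the smallest loss of a pool member, and it can be computed at time $t$ without the oracle.

\begin{lemma}\label{lem:bench}
Fix the proposals and let $R^j_t(w)=B^j_t-L_t(w)$.
\begin{enumerate}
\item Changing one loss function changes every $R^j_t(w)$ by at most $2$.
\item $R^j_0\equiv0$ and $|R^j_t(w)-R^j_{t-1}(w)|\le1$.
\item $B^j_T\le B^{j-1}_T$. If $\tau'_j\le T$, then
$B^j_T\le B^{j-1}_T-\big(R^{j-1}_{\tau'_j}(\hat w_j)-R^{j-1}_{\tau_j}(\hat w_j)\big)$.
\end{enumerate}
\hfill$\blacksquare$
\end{lemma}

The benchmark chooses its actions in hindsight. However, its switching times are announced as they occur, so the learner can follow it by restarting a private experts algorithm in every segment. Let $k=\lfloor\log_2T\rfloor+1$.

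\begin{algorithm}[H]\caption{Following $n$ Proposals with Budget $\epsilon_0$}\label{alg:follow}
Set $\eta=4\sqrt{(n+1)\ln(n+1)/T}$. Restart the following in every segment.
\begin{enumerate}
\item For each pool index $i$, add independent $\Lap(k/\epsilon_0)$ noise to the loss of $\hat w_i$ on each completed dyadic block of the segment.
\item Before each round, estimate the loss of $\hat w_i$ so far in the segment by summing at most $k$ noisy blocks. Add fresh $\Lap(k/\epsilon_0)$ variables until the estimate $\hat L_i$ contains exactly $k$ noise terms.
\item Play $\hat w_i$ with probability proportional to $e^{-\eta\hat L_i}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:follow}
For fixed proposals, Algorithm \ref{alg:follow} is a post-processing of $n+1$ algorithms that are each $\epsilon_0$-private. Its expected loss is at most
\[
B^n_T+\sqrt{(n+1)T\ln(n+1)}+\frac{4(n+1)k^2(1+\ln(n+1))}{\epsilon_0}.
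\]
\hfill$\blacksquare$
\end{theorem}

It remains to find a small number of private proposals for which $B^n_T$ is not much larger than $\min_wL_T(w)$.

\section{Solving the Online Learning Problem}
\label{sec:solve}
We run several copies of Algorithm \ref{alg:select} side by side. Each copy tries to improve the benchmark formed by the copies before it. A group of about $H$ copies halves the remaining gap, and the next group works at half the scale.

\begin{algorithm}[H]\caption{Private Online Learning}\label{alg:main}
\textbf{Step 1:} Set $q=\lceil2500(H+\ln T)\rceil$ and $n=kq$. Choose $\epsilon_0$ by Eq. \eqref{eq:comp} with $N=2n+1$, and put $a_0=300\kappa/\epsilon_0$.\\
\textbf{Step 2:} Divide $1,\dots,n$ into $k$ consecutive groups of size $q$, with scales $2^{k-1}a_0,\dots,2a_0,a_0$ in that order. Obtain proposal $j$ by running an independent copy of Algorithm \ref{alg:select}, at the scale of its group, on the input $R^{j-1}$.\\
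\textbf{Step 3:} Choose the actions by Algorithm \ref{alg:follow}, using the proposals as they are announced.
\end{algorithm}

\begin{remark}
The value $B^{j-1}_t$ depends only on the first $t$ losses and on announcements made before time $t$, so all copies run online. It does not depend on $w$, so maximizing $S_t$ takes one call to Eq. \eqref{eq:oracle}.
\end{remark}

\subsection{Discussion}
We make the following observations about the algorithm.
\begin{itemize}
\item A poor proposal never makes the benchmark worse. This is why a success probability of $1/5$ is enough.
\item The oracle is the one used by the non-private perturbed leader. Past losses are never reweighted.
\item As in \cite{NRVW}, privacy relies on the oracle answering correctly.
\end{itemize}

\subsection{Performance Analysis}
\begin{theorem}\label{thm:main}
Algorithm \ref{alg:main} is $(\epsilon,\delta)$-differentially private. It makes at most $n=\mathcal O((H+\log T)\log T)$ oracle calls at each time $0,\dots,T$ and otherwise runs in time $\mathrm{poly}(m,T)$. Its regret is $\mathcal O\big(\sqrt{nT\log n}+n\log^2T\log n/\epsilon_0\big)$. In particular,
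\[
\mathrm{Reg}=\begin{cases}
\tO\big(\sqrt{HT}+H^{3/2}/\epsilon\big)&\text{if }\delta>0,\\
\tO\big(\sqrt{HT}+H^{2}/\epsilon\big)&\text{if }\delta=0.
\end{cases}
\]
\hfill$\blacksquare$
\end{theorem}

A separator set for a class of binary classifiers is a set of points on which any two classifiers in the class differ somewhere.

\begin{corollary}\label{cor:apps}
Theorem \ref{thm:main} applies in the following settings.
\begin{enumerate}
\item Online classification with a separator set of size $m$, with $H=m^2$ and a weighted empirical risk minimization oracle.
\item Online minimization of $[0,1]$-valued submodular functions on $m$ elements, with $H=m^2$, in polynomial time.
\item Prediction with $K\ge2$ experts, with $H=32\lceil\log_2K\rceil$.
\end{enumerate}
\end{corollary}

The powers $3/2$ and $2$ arise from composing about $H$ selections. The next result shows that no learner can avoid this cost.

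\begin{theorem}\label{thm:lower}
Let $K$ exceed an absolute constant and let $\delta\le\epsilon/\sqrt{\log_2K}$. For every $(\epsilon,\delta)$-differentially private learner with $K$ experts, some fixed loss sequence gives
\[
\mathrm{Reg}=\Omega\Big(\min\Big\{T,\ \sqrt{T\log K}+\frac{\log^{3/2}K}{\epsilon}\Big\}\Big).
\]
If $\delta=0$, the same bound holds with $\log^2K$ in place of $\log^{3/2}K$.
\hfill$\blacksquare$
\end{theorem}

\section{Extension to Lipschitz Losses}
\label{sec:lip}
We now let the actions range over the Euclidean unit ball of $\mathbb R^d$. The losses are $1$-Lipschitz, take values in $[0,1]$, and need not be convex. We run Algorithm \ref{alg:main} on a fine grid.

\begin{theorem}\label{thm:lip}
For $d$ above an absolute constant, the minimax regret of $(\epsilon,\delta)$-differentially private learners is
\begin{align*}
&\tilde\Theta\big(\min\{T,\ \sqrt{dT}+d^{3/2}/\epsilon\}\big)&&\text{if }0<\delta\le\epsilon/\sqrt d,\\
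&\tilde\Theta\big(\min\{T,\ \sqrt{dT}+d^{2}/\epsilon\}\big)&&\text{if }\delta=0.
\end{align*}
Algorithm \ref{alg:main} attains these rates with $\tO(d)$ oracle calls per round, when the features are suitable parities of the binary digits of $w$. If the features are the digits themselves, the perturbation has the form $\sum_{i}\phi_i(w_i)$. The regret is then $\tO(d\sqrt T+d^3/\epsilon)$ for $\delta>0$ and $\tO(d\sqrt T+d^4/\epsilon)$ for $\delta=0$.
\hfill$\blacksquare$
\end{theorem}

Both versions ask more of the oracle than \cite{AGH,SN} do, since the perturbation is not linear in $w$. To see that this is necessary, call a learner a \emph{linear-oracle learner} if it accesses past losses only through the following queries.
\begin{itemize}
\item An evaluation query returns $\ell_s(w)$ for a chosen point $w$ and past round $s$.
\item An optimization query takes arbitrary real weights $\lambda_s$ on past rounds and a vector $b\in\mathbb R^d$. It returns the lexicographically largest minimizer of $\sum_s\lambda_s\ell_s(w)-\langle b,w\rangle$ over the ball.
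\end{itemize}

\begin{theorem}\label{thm:linear}
Let $\delta\le\epsilon/100$ and $T\ge4/\epsilon$. Consider an $(\epsilon,\delta)$-differentially private linear-oracle learner that makes at most $Q$ queries in total, where $100(Q+1)T\le2^d$. Then some fixed sequence of losses gives
$\mathrm{Reg}=\Omega\big(\sqrt{T/\epsilon}\big)$.
\hfill$\blacksquare$
\end{theorem}

For example, take $d=\lceil\log^2T\rceil$ and $\epsilon=T^{-1/2}$. A private linear-oracle learner with polynomially many queries then has regret $\Omega(T^{3/4})$. Regret $\tO(\sqrt T)$ becomes possible if we drop privacy \cite{SN}, or if we allow coordinatewise perturbations.

\section{Conclusion}
We reduced private online learning to offline optimization with an additive price of privacy. The reduction attains the minimax regret for Lipschitz losses up to logarithmic factors, and it identifies the correct powers of $\log K$ for experts. We also showed that linear perturbations, which suffice without privacy, are polynomially worse with it.

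Several questions remain. We have not optimized the powers of $\log T$, including those on the leading term. We do not know whether the bound of Theorem \ref{thm:linear} is attained by a linear-oracle learner, or whether adding a quadratic term to that oracle removes the obstacle. It is also open whether coordinatewise perturbations can give the optimal dependence on $d$.

\section{Omitted Proofs}
\label{sec:proofs}

\subsection*{Auxiliary Lemma for Section \ref{sec:select}}
Translating a vector of independent $\Lap(s)$ variables by $v$ changes the probability of any set by a factor of at most $e^{\|v\|_1/s}$. We call $\|v\|_1/s$ the \emph{cost} of the translation. Distinct actions have distinct features, so all maximizers in Algorithm \ref{alg:select} are almost surely unique.

\begin{lemma}\label{lem:shift}
For each $w\in\W$ and $x>0$, there is a fixed translation of $(b_0,\dots,b_m)$, of cost $x/a$, that leaves $\xi(w)$ unchanged and lowers $\xi(u)$ by at least $x$ for all $u\ne w$.
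\end{lemma}
\begin{proof}
Add $\frac{x}{2\Delta}(-m,\varphi(w))$, which has $\ell_1$ norm $xm/\Delta$. This changes $\xi(u)$ by $\frac{x}{2\Delta}(\langle\varphi(w),\varphi(u)\rangle-m)$. The change is $0$ for $u=w$ and at most $-x$ otherwise.
\end{proof}

\subsection{Proposition \ref{prop:priv}}
\begin{proof}
Take noise values that give $(\tau,\hat w)=(t,w)$ on input $R$. Apply Lemma \ref{lem:shift} with $x=4$, subtract $2$ from $b_0$, and add $4$ to $\nu_t$. Compare the scores on input $R'$ under the new noise with the original scores.
\begin{itemize}
\item No score before time $t$ has increased.
\item The score of $w$ at time $t$ has not decreased.
\item The lead of $w$ over any other action at time $t$ has not decreased.
\end{itemize}
Hence the output is again $(t,w)$. The translation depends only on $(t,w)$, and its cost is at most $(4+2+64\kappa)/a$. For the outcome $\tau=\infty$, subtracting $2$ from $b_0$ suffices.

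Given $(\tau,\hat w)$, Step 3 uses independent noise, and the quantities $R_s(\hat w)-R_\tau(\hat w)$ differ by at most $4$ between the inputs. Adding $4$ to $\nu'_0$ and $8$ to $\nu'_{t'}$ therefore preserves the outcome $\tau'=t'$. For $\tau'=\infty$ only the first change is needed. The cost is at most $192\kappa/a$. The total is at most $300\kappa/a$, and the roles of $R$ and $R'$ are symmetric.
\end{proof}

\subsection{Theorem \ref{thm:gain}}
\begin{proof}
Let $\mathcal G$ be the event that $\sum_{i=0}^m|b_i|\le40aH$ and that all $|\nu_t|,|\nu'_t|$ are at most $a/16$. We have $\E\sum_i|b_i|=(m+1)am/\Delta\le2aH$. Markov's inequality and a union bound give
\[
\P(\mathcal G^c)\le\frac1{20}+2(T+1)e^{-\kappa}=\frac1{10}.
\]
Let $t^+$ be the first time with $\max_wS_{t^+}(w)\ge\theta+a$, and let $w^+$ be the maximizer at that time. Since $H\ge1$, on $\mathcal G$ we have
\[
\max_wS_0(w)<\theta,\qquad \max_wS_T(w)\ge43aH-a/16\ge\theta+a .
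\]
So $\tau\ge1$ and $t^+\le T$ on $\mathcal G$.

We next show that $\hat w=w^+$ with constant probability. Fix $\nu$, and consider the sets of vectors $b$ given by
\[
E_w=\{t^+\le T,\ w^+=w\},\qquad F_w=E_w\cap\{\hat w=w\}.
\]
Take $b\in E_w$ and apply Lemma \ref{lem:shift} with $x=a$. The scores of $w$ are unchanged and all others fall, so $t^+$ and $w^+$ are unchanged. Before time $t^+$, the other scores were below $\theta+a$, and they are now below $\theta$. Thus $w$ is the maximizer when the level $\theta$ is first reached, whether this happens before $t^+$ or at $t^+$. The translation therefore maps $E_w$ into $F_w$, and $\P(F_w)\ge e^{-1}\P(E_w)$. Summing over $w$ and averaging over $\nu$, we get
\[
\P\big(\mathcal G,\ t^+\le T,\ \hat w=w^+\big)\ge\frac{9}{10e}-\frac1{10}>\frac15 .
\]

On this event, $S_{t^+}(\hat w)\ge\theta+a$ and $S_{\tau-1}(\hat w)<\theta$. The term $\xi(\hat w)$ cancels in the difference, so
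\[
R_{t^+}(\hat w)-R_\tau(\hat w)\ge a-a/8-1\ge3a/4 .
\]
In particular $t^+>\tau$, and the test in Step 3 is passed no later than $t^+$. When it is passed, the gain is at least $a/2-a/8\ge a/3$.
\end{proof}

\subsection{Lemma \ref{lem:bench}}
\begin{proof}
The set of admissible sequences does not depend on the losses. Changing one loss therefore changes each of $B^j_t$ and $L_t(w)$ by at most $1$, which proves the first claim.

An admissible sequence stays admissible when it is truncated, or when its last action is repeated. The empty sequence can be extended by $\hat w_0$. Hence $0\le B^j_t-B^j_{t-1}\le1$, which proves the second claim.

Every $(j-1)$-admissible sequence is $j$-admissible, so $B^j_T\le B^{j-1}_T$. If $\tau'_j\le T$, form a $j$-admissible sequence from three pieces. Use an optimal $(j-1)$-admissible sequence of length $\tau_j$, then play $\hat w_j$ through round $\tau'_j$, and then copy the remaining rounds of an optimal $(j-1)$-admissible sequence of length $T$. The first $\tau'_j$ rounds of the latter sequence cost at least $B^{j-1}_{\tau'_j}$. Therefore
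\[
B^j_T\le B^{j-1}_{\tau_j}+\big(L_{\tau'_j}(\hat w_j)-L_{\tau_j}(\hat w_j)\big)+\big(B^{j-1}_T-B^{j-1}_{\tau'_j}\big),
\]
which is the third claim.
\end{proof}

\subsection{Theorem \ref{thm:follow}}
\begin{proof}
Each round lies in one segment and in at most $k$ of its dyadic blocks. For each index $i$, the noisy block losses over all segments are therefore $\epsilon_0$-private. The actions are a post-processing of these values.

For the loss we use the argument of \cite{AS}. Fix a segment $I$. In every round of $I$, the noise in $(\hat L_i)_i$ has the same law as a fixed vector $Z$, whose entries are independent sums of $k$ independent $\Lap(k/\epsilon_0)$ variables. The losses are fixed, so the expected loss is unchanged if one draw of $Z$ is used throughout $I$.

Given $Z$, this is exponential weights with prior $\pi_i\propto e^{-\eta Z_i}$. Its regret against index $i$ is at most $\ln(1/\pi_i)/\eta+\eta|I|/8$ \cite{CBL}, and hence at most
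\[
\frac{\ln(n+1)}{\eta}+2\|Z\|_\infty+\frac{\eta|I|}{8}.
\]
The maximum of at most $n+1$ independent standard exponential variables has mean at most $1+\ln(n+1)$. Thus $\E\|Z\|_\infty\le k^2(1+\ln(n+1))/\epsilon_0$. Summing over at most $2(n+1)$ segments and substituting $\eta$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The losses are fixed in advance, and copy $j$ depends on other copies only through proposals $1,\dots,j-1$. So the output has the same law as if we ran the copies one after another on the whole sequence, followed by Algorithm \ref{alg:follow}. Given the earlier proposals, each copy is $\epsilon_0$-private by Lemma \ref{lem:bench} and Proposition \ref{prop:priv}. Theorem \ref{thm:follow} adds $n+1$ more such algorithms, and Eq. \eqref{eq:comp} gives privacy.

For the regret, define
\[
\Gamma_j=B^j_T-\min_wL_T(w)=\max_wR^j_T(w).
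\]
This sequence is nonincreasing, and $\Gamma_0\le T\le2^k$. Consider a group with scale $a$, put $h=83aH$, and suppose that $\Gamma\le2h$ when the group begins. This holds for the first group.

Call copy $j$ of the group successful if $\Gamma_{j-1}\le h$ or $\Gamma_j\le\Gamma_{j-1}-a/3$. By Theorem \ref{thm:gain} and Lemma \ref{lem:bench}, each copy is successful with probability at least $1/5$, given the earlier proposals. The number of successes therefore dominates a $\mathrm{Binomial}(q,1/5)$ variable. By the Chernoff bound, it is at least $q/10\ge250H$ except with probability $e^{-q/40}\le T^{-2}$. In that case $\Gamma\le h$ at the end of the group, since otherwise $\Gamma$ would have fallen by at least $250Ha/3>h$ while staying above $h$. This is the starting condition for the next group.

A union bound over the $k\le T$ groups gives $\Gamma_n\le83a_0H$ with probability at least $1-1/T$. Hence
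\[
\E\,\Gamma_n\le83a_0H+1=\mathcal O(H\log T/\epsilon_0).
\]
The randomness of Algorithm \ref{alg:follow} is independent of the proposals. We may thus apply Theorem \ref{thm:follow} conditionally on them and add the two bounds.
\end{proof}

\subsection{Proof of Corollary \ref{cor:apps}}
\begin{proof}
For a separator set $x_1,\dots,x_m$ and classifiers $f$ with values $\pm1$, take $\varphi(f)=(f(x_i))_i$ and $\Delta=1$. Up to a constant, $-b_if(x_i)$ is the classification loss on the example $(x_i,\mathrm{sign}\,b_i)$ with weight $2|b_i|$.

For submodular losses, take the $\pm1$ membership indicators as features. The objective in Eq. \eqref{eq:oracle} is then submodular, and it can be minimized in strongly polynomial time \cite{IFF}.

For experts, label them by distinct strings $x\in\mathbb F_2^{m_0}$ with $m_0=\lceil\log_2K\rceil$. Let $m=8m_0$ and draw a uniform matrix $A\in\mathbb F_2^{m\times m_0}$. For each $x\ne0$, Hoeffding's inequality shows that $Ax$ has weight below $m/4$ with probability at most $e^{-m/8}$. Since $2^{m_0}e^{-m_0}<1$, some $A$ has no such $x$. The features $\varphi_i(x)=(-1)^{(Ax)_i}$ then give $\Delta=m/4$ and $H=32m_0$.
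\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\beta=\lfloor\frac12\log_2K\rfloor\ge1000$. The non-private term is classical \cite{CBL}. Split the rounds into $\min\{\beta,T\}$ nearly equal blocks, use fair coins as labels, and include an expert for every choice of one prediction per block. This gives regret $\Omega(\sqrt{T\min\{\beta,T\}})$.

For the private term, put $c=1/1000$. We show that $\mathrm{Reg}\ge T/10$ if $T\le c\beta^{3/2}/\epsilon$, or if $\delta=0$ and $T\le c\beta^2/\epsilon$. Longer horizons follow by appending constant losses. We describe a random sequence by its gains $1-\ell_t$.

\emph{The instance.} Index $4^\beta$ experts by pairs $e=(x,i)$ with $x\in\{0,1\}^\beta$ and $1\le i\le2^\beta$. Divide the rounds into at most $\beta$ epochs of length at most $D=\lceil T/\beta\rceil$. Draw $x^*$ uniformly from $\{0,1\}^\beta$. Expert $(x,i)$ is \emph{alive} in epoch $j$ if $x$ and $x^*$ share their first $j$ bits. Any remaining experts are never alive.

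Independently draw $p_e\sim\mathrm{Beta}(1,\beta)$, so that $\P(p_e>y)=(1-y)^\beta$. Given $p$, draw independent $X_{t,e}\sim\mathrm{Bernoulli}(p_e)$. In round $t$, expert $e$ gains $X_{t,e}$ if it is alive and $0$ otherwise.

The $2^\beta$ experts $(x^*,i)$ are always alive. With probability at least $1-1/e$, one of them has bias above $1/2$. Hence the best expert gains at least $0.3T$ in expectation, and it suffices to show that the learner's expected gain $G$ is at most $0.2T$.

Let $A_e$ count the rounds in which the learner plays $e$ while $e$ is alive. Then $\sum_eA_e\le T$. Given $p$, the row $X_t$ is independent of $(w_t,x^*)$, so $G=\E\langle A,p\rangle$. An action played in epoch $j$ is independent of the later bits of $x^*$. It is thus alive in epoch $j+i$ with probability at most $2^{-i}$, and
\begin{equation}\label{eq:spread}
\E\|A\|_2^2\le2\sum_{t\le t'}\P(w_t\text{ is alive in round }t')\le4TD .
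\end{equation}

\emph{Approximate privacy.} Let $Y_t=\langle A,X_t-p\rangle$. We have $\E[p_e\mid X]=(1+\sum_tX_{t,e})/(1+\beta+T)$, and $A$ is independent of $p$ given $X$. Therefore
\begin{equation}\label{eq:corr}
\sum_t\E Y_t=(1+\beta)G-\E\sum_eA_e\ge\beta G-T .
\end{equation}
Fix $t$. Let $A'$ be the count vector when the learner is run with $X_t$ replaced by an independent copy given $p$, and put $Y'=\langle A',X_t-p\rangle$. Then $\E Y'=0$, and Eq. \eqref{eq:spread} gives $\E Y'^2\le\frac14\E\|A'\|_2^2\le TD$.

Given $x^*$, $p$ and all the rows, $Y_t$ and $Y'$ are the same function of the learner's outputs on two neighboring sequences. This function is bounded by $T$ in absolute value. Applying privacy to its positive and negative parts gives
\begin{align*}
\E Y_t&\le e^\epsilon\,\E Y'_+-e^{-\epsilon}\,\E Y'_-+2\delta T\\
&\le2\epsilon\,\E|Y'|+2\delta T\le2\epsilon\sqrt{TD}+2\delta T .
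\end{align*}
Our assumptions give $\delta T\le c\beta$ and $\epsilon\sqrt{TD}\le\epsilon T/\sqrt\beta+\epsilon\sqrt T\le(c+\sqrt c)\beta$. By Eq. \eqref{eq:corr},
\[
G/T\le1/\beta+4c+2\sqrt c<0.2 .
\]

\emph{Pure privacy.} Let $\bar A_e=\min\{A_e,20D\}$ and $Y=\frac{\beta}{40D}\langle\bar A,p\rangle$. Since $\P(p_e>y)\le e^{-\beta y}$, we have $\E e^{\beta p_e/2}\le2$. By Jensen's inequality, $\E e^{s\beta p_e/2}\le2^s$ for $s\in[0,1]$. So for any fixed $x^*$ and fixed action sequence, the mean of $e^Y$ under the prior on $p$ is at most $2^{T/(20D)}$.

By group privacy, the law of the actions on any input is at most $e^{\epsilon T}$ times their law on one fixed input. Hence $\E e^Y\le e^{\epsilon T}2^{T/(20D)}$, and so $\E Y\le\epsilon T+T/(20D)$. Finally, $A_e-\bar A_e\le A_e^2/(80D)$ and $D\epsilon\le c\beta+1$. Using Eq. \eqref{eq:spread}, we get
\[
\frac GT\le\frac1{20}+\frac{40D\epsilon+2}{\beta}\le\frac1{20}+40c+\frac{42}{\beta}<0.2 .
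\]
In both cases the random sequence is drawn without reference to the learner's actions, so some fixed sequence attains the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}
\begin{proof}
Let $\W$ consist of the points of the ball whose coordinates are multiples of $1/(T\lceil\sqrt d\rceil)$. Rounding toward zero moves a point by at most $1/T$, so restricting to $\W$ adds at most $1$ to the regret. A grid point is described by $m_0=\mathcal O(d\log(dT))$ binary digits, each depending on one coordinate. Using the digits as features gives $H=m_0^2$. Using the parities from the proof of Corollary \ref{cor:apps} gives $H=32m_0$. Theorem \ref{thm:main} and the trivial bound $\mathrm{Reg}\le T$ now give the upper bounds.

For the lower bounds, a volume argument gives $K=2^d$ points $v_e$ in the ball at mutual distance at least $1/2$. Map expert gains $g(e)\in[0,1]$ to the $1$-Lipschitz loss
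\[
\ell(w)=1-\sum_eg(e)\big(\tfrac14-\|w-v_e\|\big)_+ .
\]
The point $v_e$ gains $g(e)/4$, and no point gains more than its nearest $v_e$. Rounding each action to the nearest $v_e$ thus gives a private experts learner with at most four times the regret. Theorem \ref{thm:lower} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\begin{proof}
We place small cones of gain on concentric spheres and remove one sphere per epoch, starting from the outside. The oracle will see only the outermost remaining sphere, and privacy will prevent the learner from using it in time. Put
\[
D=\lceil1/\epsilon\rceil,\quad N=\lfloor T/D\rfloor\ge2,\quad\gamma=\frac1{2\sqrt N},\quad r=\frac{\gamma}{300},
\]
and let $\rho_j=\frac12-j\gamma^2\in[\frac14,\frac12]$ for $1\le j\le N$.

\emph{The instance.} Let $U$ be a maximal $\gamma$-separated subset of the unit sphere. For each $u\in U$, the ball of radius $\gamma/8$ in $u^\perp$ contains $2^d\le4^{d-1}$ points at mutual distance at least $\gamma/32$. Map them to the sphere by $z\mapsto z+\sqrt{1-\|z\|^2}\,u$, and call the resulting set $C_u$. Its points are within $\gamma/4$ of $u$, and all points of $\bigcup_uC_u$ are at mutual distance at least $\gamma/32$.

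Independently for each $u$, draw $x_{u,1},\dots,x_{u,N}$ from $C_u$ uniformly without replacement. Layer $j$ is the set $V_j=\{\rho_jx_{u,j}:u\in U\}$. For unit vectors $x,x'$ we have $\|\rho x-\rho'x'\|\ge\sqrt{\rho\rho'}\|x-x'\|$. Hence possible centers in different directions are at distance at least $\gamma/128>2r$. In particular, the open balls of radius $r$ around the points of all layers are disjoint. Define
\[
g_j(w)=\sum_{v\in V_j\cup\dots\cup V_N}(r-\|w-v\|)_+,\qquad O_j=\{w:g_j(w)>0\}.
\]
Epoch $j$ consists of $D$ rounds with the $1$-Lipschitz loss $1-g_j$. Any remaining rounds have constant loss.

Every unit vector $y$ is within $5\gamma/4$ of some $x_{u,j}$. So for $j<N$,
\begin{equation}\label{eq:hide}
\max_{v\in V_j}\langle y,v\rangle\ge\rho_j(1-\gamma^2)>\rho_{j+1}.
\end{equation}

\emph{The oracle does not reveal inner layers.} Fix a round $t$ in an epoch $j\ge2$. Let the \emph{altered} sequence use $g_{j-1}$ in place of $g_j$ throughout epoch $j$. Let the \emph{reduced} sequence be the altered one with all cones of layers $j,\dots,N$ deleted. We claim that every optimization query made before $w_t$ is played has the same answer on these two sequences.

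The two objectives agree outside $O_j$, so it suffices to show that neither answer lies in $O_j$. Let $y=b/\|b\|$ if $b\ne0$, and let $y$ be the first coordinate vector otherwise.
\begin{itemize}
\item On the reduced sequence, the losses are constant on the open set $O_j$. A small move along $y$ improves the objective or, if $b=0$, the lexicographic order.
\item On the altered sequence, only $g_1,\dots,g_{j-1}$ have appeared. Write a point of $O_j$ as $v+z$, where $v\in V_j\cup\dots\cup V_N$ and $\|z\|<r$. By Eq. \eqref{eq:hide}, some $v'\in V_{j-1}$ has $\langle y,v'\rangle>\langle y,v\rangle$. Every past loss takes the same value at $v'+z$ and at $v+z$, so the oracle prefers $v'+z$.
\end{itemize}
This proves the claim.

\emph{The learner rarely finds inner layers.} Condition on layers $1,\dots,j-1$ and on the learner's randomness. This fixes the run on the reduced sequence through round $t$, including its at most $Q$ evaluation points and its action $w_t$. A fixed point is within distance $r$ of possible centers in at most one direction. That direction is used by one of the layers $j,\dots,N$ with conditional probability at most $N/(2^d-N)$. So the probability that any of these points lies in $O_j$ is at most
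\[
\frac{(Q+1)N}{2^d-N}\le\frac1{50}.
\]
If none does, the run on the altered sequence is identical. Hence, on the altered sequence, $\P(w_t\in O_j)\le1/50$.

\emph{Privacy.} The true and altered sequences differ in $D\le2/\epsilon$ rounds. We apply group privacy for each choice of the layers and then average. On the true sequence,
\[
\P(w_t\in O_j)\le e^{D\epsilon}\Big(\frac1{50}+D\delta\Big)\le\frac{e^2}{25}<\frac13 .
\]
The learner therefore gains at most $r/3$ per round in expectation in epochs $2,\dots,N$, and at most $r$ per round in epoch $1$. Any point of $V_N$ gains $r$ in every round of every epoch. Since $ND\ge T/2$, the expected regret is at least
\[
\frac23\,r(N-1)D\ge\frac{\sqrt N\,D}{1800}\ge\frac1{1800}\sqrt{\frac{T}{2\epsilon}},
\]
and some fixed choice of the layers attains this bound.
\end{proof}

\end{document}
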